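# Sensitivity of Stochastic Constraint and Variational Systems to the Underlying Measure via Comparison of Coderivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the limiting coderivative of an expected-integral multifunction depends on the underlying measure. For integrably Lipschitzian integrands with compact convex values, we show that the dependence is Lipschitz continuous in a weighted total variation distance, uniformly in the base point and without qualification conditions. The proof rests on a comparison theorem: the coderivatives of two convex-valued Lipschitzian multifunctions differ by at most the generalized gradient of the difference of their support functions. Neither coderivative is convexified. We deduce a cancellation law for metric regularity and the persistence of well-posedness of stochastic systems when rare scenarios are discarded. We also prove that coderivatives of sample averages always converge almost surely to a nonrandom limit. For definable integrands this limit is the true coderivative, and the convergence is uniform.

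## 1 Introduction

Lipschitzian stability and metric regularity of multifunctions between finite-dimensional spaces are characterized by the limiting coderivative [12, 18]. Mordukhovich and Pérez-Aros [13, 14] applied this fact to stochastic constraint and variational systems built on the *expected-integral multifunction*
$$
\mathrm E^\mu(x):=\int_T\Phi_t(x)\,\mu(dt).\tag{1.1}
$$
They estimate $D^*\mathrm E^\mu$ from above by Leibniz-type rules and obtain sufficient conditions for well-posedness. In their analysis the parameter moves while the measure stays fixed. In practice, however, scenarios are discarded, reweighted, and sampled. This suggests the following question.

*How does the coderivative of (1.1) depend on $\mu$? In particular, can the well-posedness of a stochastic system rest on scenarios of arbitrarily small probability?*

The dependence on $\mu$ of the *values* of (1.1), and of the related solution sets, has been studied extensively; see [1, 10, 11, 20]. At first order, the closest results are those of Tian and Royset for real-valued integrands. They showed that subdifferentials of sample averages may fail to converge to the subdifferential of the expectation [21], and that they converge uniformly under separability or definability assumptions [22]. In that setting $\mathrm E^\nu-\mathrm E^\mu$ is a function with a small Lipschitz constant, so the sum rule can be used in both directions.

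Set-valued integrands admit no such difference. If $\nu\ge\mu$, then $\mathrm E^\nu=\mathrm E^\mu+\mathrm E^{\nu-\mu}$, and the coderivative sum rule controls the effect of *adding* scenarios; compare the set-valued versions of Milyutin's theorem in [9, 15]. *Removing* scenarios requires cancelling a Minkowski summand. Rådström's law [16] does this for convex sets, and [7] applies such laws in set optimization. But the graph of (1.1) is not convex, and the dualization theorems linking coderivatives with support functions [2, 8, 17] involve convex hulls, which lose the information that decides metric regularity.

Our *main goal* is to show that the cancellation is nevertheless valid. Put
$$
h_F(x,p):=\min_{y\in F(x)}\langle p,y\rangle,\qquad \Gamma F(x,p):=\big\{(x^*,y)\;\big|\;y\in F(x),\ x^*\in D^*F(x,y)(p)\big\}.\tag{1.2}
$$
For any two locally Lipschitzian multifunctions $F,H$ with nonempty compact convex values, we prove that
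$$
\Gamma F(x,p)\subset\Gamma H(x,p)+\bar\partial(h_F-h_H)(x,p),\tag{1.3}
$$
where $\bar\partial$ is Clarke's generalized gradient. For $H\equiv\{0\}$ this is the known passage from the Euler–Lagrange inclusion to the Hamiltonian one [8, 17]. To our knowledge, (1.3) is new already when $H=F+C$ with a fixed compact convex set $C$. Since $h_{\mathrm E^\mu}$ is linear in $\mu$, inclusion (1.3) shows that $D^*\mathrm E^\mu$ depends Lipschitz continuously on $\mu$.

Section 2 collects the notation and two elementary lemmas. Section 3 proves (1.3) and derives the *cancellation law*. Section 4 treats *perturbations of the measure* in stochastic constraint and variational systems, with examples showing the role of the assumptions. Section 5 is devoted to *sampling*. It contains a strong law of large numbers for coderivatives that needs no definability or separability assumption and seems to be new even for real-valued integrands.

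## 2 Preliminaries from variational analysis and set-valued integration

This section fixes the setting. Norms are Euclidean, $\mathbb B_r(x)$ is a closed ball, $\mathbb B$ is the closed unit ball, and $\delta_\Omega$ is the indicator function of $\Omega$.

### 2.1 Coderivatives and quadratic envelopes

We write $\widehat\partial$ for the regular subdifferential and $N$ for the limiting normal cone [18]. The limiting coderivative of a closed-graph multifunction $S$ is
$$
D^*S(u,z)(z^*):=\{u^*\mid (u^*,-z^*)\in N((u,z);\operatorname{gph}S)\}.
$$
By the Mordukhovich criterion [12], [18, Theorems 9.40 and 9.43], the exact Lipschitzian bound of $S$ is
$$
\operatorname{lip}S(u,z)=\max\Big\{\frac{\|u^*\|}{\|z^*\|}\;\Big|\;(u^*,z^*)\in N((u,z);\operatorname{gph}S),\ \|(u^*,z^*)\|=1\Big\},\tag{2.1}
$$
where $1/0:=\infty$ and $\max\emptyset:=0$. This bound is finite exactly when $S$ is Lipschitz-like around $(u,z)$. The exact bound of metric regularity is $\operatorname{reg}S(u,z)=\operatorname{lip}S^{-1}(z,u)$. Its reciprocal is
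$$
\operatorname{cov}S(u,z)=\inf\{\|u^*\|\mid u^*\in D^*S(u,z)(z^*),\ \|z^*\|=1\}.\tag{2.2}
$$

Let $\mathcal L$ be the class of multifunctions $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$ that have nonempty compact convex values and are locally Lipschitzian in the Hausdorff distance. Throughout, $\Omega\subset\mathbb R^n$ is a nonempty closed set. The restriction $F_\Omega$ equals $F$ on $\Omega$ and is empty elsewhere. The mapping $\Gamma F_\Omega$, defined as in (1.2), has closed graph.

Given $F\in\mathcal L$, $\lambda>0$, and $v\in\mathbb R^m$, consider the *envelope*
$$
W(x):=\frac1{2\lambda}\operatorname{dist}^2(v;F(x))=\max_{p\in\mathbb R^m}\Big\{h_F(x,p)-\langle p,v\rangle-\frac\lambda2\|p\|^2\Big\}.\tag{2.3}
$$
The maximizer $\pi(x)$ is unique, and $v+\lambda\pi(x)$ is the projection of $v$ onto $F(x)$.

We call $(\hat x,\hat p,\hat x^*,\hat y)\in\operatorname{gph}\Gamma F_\Omega$ a *proximal quadruple* with constant $c>0$ if
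$$
\langle\hat x^*,x-\hat x\rangle-\langle\hat p,y-\hat y\rangle\le c\big(\|x-\hat x\|^2+\|y-\hat y\|^2\big)\quad\text{for all }(x,y)\in\operatorname{gph}F_\Omega.
$$
Such quadruples are dense in $\operatorname{gph}\Gamma F_\Omega$ by [18, Exercise 6.18].

**Lemma 2.1.** *Let $F\in\mathcal L$.*

**(i)** *If $x^*\in\widehat\partial(W+\delta_\Omega)(x)$, then $(x^*,v+\lambda\pi(x))\in\Gamma F_\Omega(x,\pi(x))$.*

**(ii)** *Given a proximal quadruple, let $\lambda\le1/(2c)$ and $v:=\hat y-\lambda\hat p$. Then $\pi(\hat x)=\hat p$, $W(\hat x)=\frac\lambda2\|\hat p\|^2$, and*
$$
W(x)\ge W(\hat x)+\langle\hat x^*,x-\hat x\rangle-c\|x-\hat x\|^2\quad\text{for all }x\in\Omega.
$$

*Proof.* For (i), put $p:=\pi(x)$ and $y:=v+\lambda p$. Every $(x',y')\in\operatorname{gph}F_\Omega$ satisfies
$$
\langle p,y'-y\rangle+\tfrac1{2\lambda}\|y'-y\|^2=\tfrac1{2\lambda}\|y'-v\|^2-W(x)\ge\langle x^*,x'-x\rangle-o(\|x'-x\|).
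$$
Hence $(x^*,-p)$ is a regular normal to $\operatorname{gph}F_\Omega$ at $(x,y)$.

For (ii), every $(x,y)\in\operatorname{gph}F_\Omega$ satisfies
$$
\tfrac1{2\lambda}\|y-v\|^2=\tfrac1{2\lambda}\|y-\hat y\|^2+\langle\hat p,y-\hat y\rangle+\tfrac\lambda2\|\hat p\|^2\ge\tfrac\lambda2\|\hat p\|^2+\langle\hat x^*,x-\hat x\rangle-c\|x-\hat x\|^2,
$$
with equality at $(\hat x,\hat y)$. ∎

The next lemma is a form of the standard decrease principle; cf. [5].

**Lemma 2.2.** *Let $x_0\in\Omega$, $u\in\mathbb R^n$, and $0\le s_0<s$. Suppose that $\varphi$ is continuous on $\mathbb B_r(x_0)$ and that*
$$
\varphi(x)-\varphi(x_0)\ge\langle u,x-x_0\rangle-s_0r\quad\text{whenever }x\in\Omega,\ \|x-x_0\|=r.
$$
*Then $\widehat\partial(\varphi+\delta_\Omega)(x')$ meets $\mathbb B_s(u)$ for some $x'\in\Omega$ with $\|x'-x_0\|<r$.*

*Proof.* Take $\beta>0$ with $s(1-\beta)>s_0$, and minimize
$$
\varphi(x)-\langle u,x-x_0\rangle+s\sqrt{\|x-x_0\|^2+\beta^2r^2}
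$$
over $\Omega\cap\mathbb B_r(x_0)$. The value at $x_0$ is smaller than any value on the sphere, so a minimizer $x'$ lies in the open ball. The last term is smooth with gradient of norm at most $s$, and Fermat's rule gives the claim. ∎

### 2.2 Expected-integral multifunctions

Let $(T,\mathcal A)$ be a measurable space. Our *standing assumptions* are that $\Phi\colon T\times\mathbb R^n\rightrightarrows\mathbb R^m$ is measurable in $t$, has nonempty compact convex values, and satisfies
$$
\Phi_t(x)\subset\kappa(t)\mathbb B,\qquad\Phi_t(x)\subset\Phi_t(x')+\ell(t)\|x-x'\|\mathbb B\tag{2.4}
$$
for all $t,x,x'$, with measurable $\kappa,\ell\colon T\to[0,\infty)$. These are the boundedness and integrable Lipschitz conditions of [14], with convexity required on atoms as well. If they hold only for $x,x'$ in a ball, we compose $\Phi_t$ with the projection onto that ball, which changes nothing in its interior.

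Let $\mathcal M$ be the set of finite nonnegative measures on $(T,\mathcal A)$ that integrate $\ell+\kappa$, and write $h_t:=h_{\Phi_t}$. For $\nu\in\mathcal M$, the Aumann integral $\mathrm E^\nu$ belongs to $\mathcal L$, and $h_{\mathrm E^\nu}=\int_Th_t\,d\nu$; see [3].

We denote by $\Delta(\mu,\nu)$ the Lipschitz constant of $h_{\mathrm E^\nu}-h_{\mathrm E^\mu}$ on $\mathbb R^n\times\mathbb B$. By (2.4),
$$
\Delta(\mu,\nu)\le\int_T(\ell+\kappa)\,d|\nu-\mu|.\tag{2.5}
$$

## 3 Comparison of coderivatives for convex-valued multifunctions

This section is deterministic. We join $F$ to $H$ by the multifunctions $(1-\theta)F+\theta H$ and carry a subgradient of the envelope along this path in small steps. The first subsection performs one step, and the second proves the comparison theorem.

### 3.1 Transport of subgradients

Fix $F,H\in\mathcal L$ and $\lambda>0$, and put $d:=h_H-h_F$. Let $X\subset\mathbb R^n$ and $P\subset\mathbb R^m$ be closed balls. Let $Q$ be a compact convex set containing $\bar\partial d(x,p)$ for all $(x,p)\in X\times P$. By Lebourg's mean value theorem [4, Theorem 2.3.7], for any two points of $X\times P$ there is $(a,b)\in Q$ with
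$$
d(x,p)-d(x',p')=\langle a,x-x'\rangle+\langle b,p-p'\rangle.\tag{3.1}
$$

Choose $L>0$ such that $h_F(\cdot,p)$ and $h_H(\cdot,p)$ are $L$-Lipschitzian on $X$ for all $p\in P$, and such that $\|a\|\le L$ for all $(a,b)\in Q$. For $\theta\in[0,1]$ and $v\in\mathbb R^m$, define
$$
\Lambda_{\theta,v}(x,p):=h_F(x,p)+\theta d(x,p)-\langle p,v\rangle-\frac\lambda2\|p\|^2,\qquad V_{\theta,v}(x):=\max_{p\in P}\Lambda_{\theta,v}(x,p).
$$
The function $\Lambda_{\theta,v}$ is $L$-Lipschitzian in $x\in X$ and strongly concave in $p\in P$. Its maximizer $\pi_{\theta,v}(x)$ is therefore unique and continuous in $(\theta,x)$. Dropping the indices, we have for $x,x'\in X$ and $p\in P$ that
$$
\tfrac\lambda2\|p-\pi(x)\|^2\le V(x)-\Lambda(x,p),\tag{3.2}
$$
$$
V(x')-\Lambda(x',\pi(x))\le2L\|x-x'\|,\qquad\lambda\|\pi(x)-\pi(x')\|^2\le4L\|x-x'\|.\tag{3.3}
$$
If $\pi_{\theta,v}(x)\in\operatorname{int}P$, then near $x$ the pair $(V_{\theta,v},\pi_{\theta,v})$ coincides with the envelope (2.3) of $(1-\theta)F+\theta H$ and its maximizer.

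**Lemma 3.1.** *Let $0<\theta<\theta+\tau\le1$, $v\in\mathbb R^m$, and $x_0,x_1\in X$, and put $\gamma:=5L\tau/\theta$. There is $(a,b)\in Q$ such that for all $x\in X$,*
$$
\Lambda'(x,\pi(x))-V'(x_0)\ge V(x)-V(x_0)+\tau\langle a,x-x_0\rangle-\gamma\|x-x_1\|.\tag{3.4}
$$
*Here $\Lambda,V,\pi$ carry the indices $(\theta,v)$, while $\Lambda',V',\pi'$ carry the indices $(\theta+\tau,v+\tau b)$.*

*Proof.* For every $b$ we have
$$
\Lambda_{\theta+\tau,v+\tau b}(x,p)=\Lambda(x,p)+\tau\big[d(x,p)-\langle b,p\rangle\big].\tag{3.5}
$$
On $(P\times P)\times Q$ consider the continuous function
$$
\begin{aligned}
J(p,p';a,b):={}&\tau\big[d(x_1,p)-\langle b,p\rangle-\langle a,x_1-x_0\rangle\big]+\frac\tau\theta\big[V(x_1)-\Lambda(x_1,p)\big]\\
&+V(x_0)-\Lambda_{\theta+\tau,v+\tau b}(x_0,p').
\end{aligned}
$$
It is affine in $(a,b)$. It is convex in $(p,p')$, because $\Lambda_{\theta+\tau,v+\tau b}(x_0,\cdot)$ is concave and
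$$
\theta d(x_1,p)-\Lambda(x_1,p)=-h_F(x_1,p)+\langle p,v\rangle+\tfrac\lambda2\|p\|^2.
$$
Since $V\ge\Lambda$, identity (3.5) gives
$$
J(p,p';a,b)\ge\tau\big[d(x_1,p)-d(x_0,p')-\langle a,x_1-x_0\rangle-\langle b,p-p'\rangle\big].
$$
By (3.1), for each $(p,p')$ the right-hand side vanishes at some point of $Q$. The minimax theorem now yields a single $(a,b)\in Q$ with $J(\cdot,\cdot\,;a,b)\ge0$ on $P\times P$.

Given $x\in X$, take $p:=\pi(x)$ and $p':=\pi'(x_0)$. Replacing $x_1$ by $x$ in the first bracket of $J$ changes that bracket by at most $3L\|x-x_1\|$. The second bracket is at most $2L\|x-x_1\|$ by (3.3). Thus
$$
0\le\tau\big[d(x,p)-\langle b,p\rangle\big]-\tau\langle a,x-x_0\rangle+\gamma\|x-x_1\|+V(x_0)-V'(x_0).
$$
The first term equals $\Lambda'(x,p)-V(x)$ by (3.5), which gives (3.4). ∎

The error in (3.4) is of order $\tau$, so it would not disappear when summed over all steps. However, it vanishes at $x_1$, and we are free to choose this point. Placing $x_1$ opposite to the deviation accumulated so far reduces the loss to order $\tau^2$. This device is modeled on proximal aiming in control theory; see [5].

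Call $(\theta,u,v,s)$, with $s>0$, *admissible* if there is $x_0\in\Omega\cap\operatorname{int}X$ such that
$$
\pi_{\theta,v}(x_0)\in\operatorname{int}P\quad\text{and}\quad\widehat\partial(V_{\theta,v}+\delta_\Omega)(x_0)\cap\mathbb B_s(u)\ne\emptyset.
$$

**Lemma 3.2.** *Let $\theta,\tau,\gamma$ be as in Lemma 3.1. If $(\theta,u,v,s)$ is admissible, then so is*
$$
(\theta+\tau,\ u+\tau a,\ v+\tau b,\ s+2\gamma^2/s)\quad\text{for some }(a,b)\in Q.
$$

*Proof.* Take $x_0$ as in the definition and $u+\xi\in\widehat\partial(V+\delta_\Omega)(x_0)$ with $\|\xi\|\le s$. Choose a unit vector $e$ with $\xi=-\|\xi\|e$. We claim that every unit vector $w$ satisfies
$$
\langle\xi,w\rangle-\gamma\|w-e\|\ge-s-\gamma^2/s.\tag{3.6}
$$
If $\langle e,w\rangle\le0$, the left-hand side is at least $-2\gamma\ge-s-\gamma^2/s$. Otherwise it is at least
$$
-s\langle e,w\rangle-\gamma\|w-e\|=-s+\tfrac s2\|w-e\|^2-\gamma\|w-e\|\ge-s-\frac{\gamma^2}{2s}.
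$$

For small $r>0$, apply Lemma 3.1 with $x_1:=x_0+re$. Let $x=x_0+rw\in\Omega$ with $\|w\|=1$. Since $V'(x)\ge\Lambda'(x,\pi(x))$, inequalities (3.4) and (3.6) give
$$
V'(x)-V'(x_0)\ge\langle u+\tau a,x-x_0\rangle-(s+\gamma^2/s)r-o(r).
$$
The term $o(r)$ comes from the subgradient inequality for $V+\delta_\Omega$, so it does not depend on $w$ or on $(a,b)$. For small $r$, Lemma 2.2 provides $x'\in\Omega$ with $\|x'-x_0\|<r$ at which $V'+\delta_\Omega$ has a regular subgradient within $s+2\gamma^2/s$ of $u+\tau a$.

It remains to locate $\pi'(x')$. Inequality (3.4) at $x=x_0$, together with (3.2), gives $\lambda\|\pi'(x_0)-\pi(x_0)\|^2\le2\gamma r$. By (3.3), we also have $\lambda\|\pi'(x')-\pi'(x_0)\|^2\le4Lr$. Hence $x'\in\operatorname{int}X$ and $\pi'(x')\in\operatorname{int}P$ when $r$ is small. ∎

### 3.2 The comparison theorem and the cancellation law

We are now in a position to prove the central result of the paper.

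**Theorem 3.3.** *For all $F,H\in\mathcal L$, $\bar x\in\Omega$, and $\bar p\in\mathbb R^m$,*
$$
\Gamma F_\Omega(\bar x,\bar p)\subset\Gamma H_\Omega(\bar x,\bar p)+\bar\partial(h_F-h_H)(\bar x,\bar p).
$$

*Proof.* Fix $(\bar x^*,\bar y)\in\Gamma F_\Omega(\bar x,\bar p)$ and $\varepsilon\in(0,1)$, and put $Q:=\bar\partial d(\bar x,\bar p)+\varepsilon\mathbb B$. By upper semicontinuity of $\bar\partial d$, there is $\rho\in(0,\varepsilon)$ such that $X:=\mathbb B_\rho(\bar x)$, $P:=\mathbb B_\rho(\bar p)$, and $Q$ fit the setting of Subsection 3.1.

Choose a proximal quadruple $(\hat x,\hat p,\hat x^*,\hat y)$ of $F_\Omega$, with constant $c$, at distance less than $\rho$ from $(\bar x,\bar p,\bar x^*,\bar y)$. Set $\lambda:=\min\{\varepsilon,1/(2c)\}$ and $v_0:=\hat y-\lambda\hat p$.

*Step 1: leaving $\theta=0$.* Lemma 2.1(ii) gives $\pi_{0,v_0}(\hat x)=\hat p\in\operatorname{int}P$. It also shows that, for $\theta=0$, the point $\hat x$ is the unique minimizer of
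$$
x\mapsto V_{\theta,v_0}(x)-\langle\hat x^*,x\rangle+2c\|x-\hat x\|^2
$$
over the intersection of $\Omega$ with a small closed ball around $\hat x$. As $\theta\downarrow0$, these functions converge uniformly, so their minimizers $x_\theta$ over that set tend to $\hat x$. For small $\theta$, Fermat's rule gives
$$
\hat x^*-4c(x_\theta-\hat x)\in\widehat\partial(V_{\theta,v_0}+\delta_\Omega)(x_\theta).
$$
Moreover, $\pi_{\theta,v_0}(x_\theta)\to\hat p$. Thus $(\theta_0,\hat x^*,v_0,\varepsilon)$ is admissible for some $\theta_0\in(0,\varepsilon)$.

*Step 2: reaching $\theta=1$.* Apply Lemma 3.2 successively $k$ times with $\tau:=(1-\theta_0)/k$. At each step, $\gamma\le5L/(k\theta_0)$ and $s\ge\varepsilon$. The total increase of $s$ is therefore at most $50L^2/(k\theta_0^2\varepsilon)$, which is below $\varepsilon$ for large $k$. Let $(a,b)\in Q$ be the average of the $k$ chosen elements of $Q$. Then
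$$
\big(1,\ \hat x^*+(1-\theta_0)a,\ v_0+(1-\theta_0)b,\ 2\varepsilon\big)
$$
is admissible.

*Step 3: passing to the limit.* Lemma 2.1(i), applied to $H$, gives $(x_\varepsilon,p_\varepsilon)\in X\times P$ and $(x^*_\varepsilon,y_\varepsilon)\in\Gamma H_\Omega(x_\varepsilon,p_\varepsilon)$ with
$$
\|x_\varepsilon^*-\hat x^*-(1-\theta_0)a\|\le2\varepsilon,\qquad y_\varepsilon=\hat y+(1-\theta_0)b+\lambda(p_\varepsilon-\hat p).
$$
Along a sequence $\varepsilon\downarrow0$, the pairs $(a,b)$ converge to some $(\bar a,\bar b)\in\bar\partial d(\bar x,\bar p)$. Since $\Gamma H_\Omega$ has closed graph, $(\bar x^*+\bar a,\bar y+\bar b)\in\Gamma H_\Omega(\bar x,\bar p)$. The identity $\bar\partial(-d)=-\bar\partial d$ completes the proof. ∎

The first consequence is a Milyutin-type theorem in which the perturbation is only a formal difference of multifunctions.

**Corollary 3.4.** *Let $F,H\in\mathcal L$. Suppose that $h_F-h_H$ is $\alpha\|p\|$-Lipschitzian in $x$ for each $p$ and $\beta$-Lipschitzian in $p$ for each $x$. Then, for all $x\in\Omega$ and $p\in\mathbb R^m$,*
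$$
\Gamma F_\Omega(x,p)\subset\Gamma H_\Omega(x,p)+\big(\alpha\|p\|\mathbb B\times\beta\mathbb B\big),
$$
$$
\inf_{y\in H(x)}\operatorname{cov}H_\Omega(x,y)\le\inf_{y\in F(x)}\operatorname{cov}F_\Omega(x,y)+\alpha.
$$
*The same relations hold with $F$ and $H$ interchanged.*

*Proof.* The assumptions give $\bar\partial(h_F-h_H)(x,p)\subset\alpha\|p\|\mathbb B\times\beta\mathbb B$. Apply Theorem 3.3 and (2.2). ∎

**Corollary 3.5 (cancellation law).** *Let $F\in\mathcal L$, and let $C\subset\mathbb R^m$ be nonempty, compact, and convex. Then*
$$
D^*F(x,y)(p)\subset\bigcup_{c\in C}D^*(F+C)(x,y+c)(p)\tag{3.7}
$$
*for all $(x,y)\in\operatorname{gph}F$ and $p\in\mathbb R^m$. Moreover,*
$$
\sup_{y\in F(x)}\operatorname{reg}F(x,y)=\sup_{y\in F(x)+C}\operatorname{reg}(F+C)(x,y).
$$

*Proof.* For $H:=F+C$ we have $\bar\partial(h_F-h_H)\subset\{0\}\times(-C)$, and Corollary 3.4 applies with $\alpha=0$. ∎

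The point $c$ in (3.7) cannot be prescribed, as the following example shows.

**Example 3.6.** Let $F(x):=\{(s,sx)\mid|s|\le1\}$ for $x\in\mathbb R$, and let $C:=F(0)$. Near the origin, $\operatorname{gph}F$ is the surface $y_2=xy_1$. Hence $0\in D^*F(0,0)(p)$ for $p=(0,1)$, and $F$ is not metrically regular around $(0,0)$.

On the other hand, for $|y_1|<1$ and $y_2\ge0$,
$$
(F+C)^{-1}(\pm y)=\Big\{x\;\Big|\;x\ge\frac{y_2}{\min\{1,1+y_1\}}\ \text{ or }\ x\le\frac{-y_2}{\min\{1,1-y_1\}}\Big\}.
$$
Thus $F+C$ is metrically regular around $(0,0)$. The singularity guaranteed by (3.7) appears at $c=(\pm1,0)$.

If $F$ and $C$ are viewed as two scenarios, the Leibniz upper estimate of $D^*(F+C)(0,0)(p)$ contains zero. So a system can be well-posed while the tests based on that estimate are inconclusive. The results below cover such systems.

## 4 Stochastic systems under perturbations of the measure

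Here we return to the integrands of Subsection 2.2. The following theorem answers the first part of our question.

**Theorem 4.1.** *Let $\mu,\nu\in\mathcal M$, $(x,y)\in\operatorname{gph}\mathrm E^\nu_\Omega$, and $x^*\in D^*\mathrm E^\nu_\Omega(x,y)(p)$. Then there are $w\in\mathrm E^\mu(x)$ and $u^*\in D^*\mathrm E^\mu_\Omega(x,w)(p)$ such that*
$$
\|u^*-x^*\|\le\|p\|\min\Big\{\Delta(\mu,\nu),\int_T\ell\,d|\nu-\mu|\Big\},\qquad
\|w-y\|\le\min\Big\{\Delta(\mu,\nu),\int_T\kappa\,d|\nu-\mu|\Big\}.
$$

*Proof.* By (2.4), the function $\int_Th_t\,d(\nu-\mu)$ satisfies the assumptions of Corollary 3.4 with $\alpha$ and $\beta$ equal to the two integrals. It is positively homogeneous in $p$, so each of these constants may also be replaced by $\Delta(\mu,\nu)$. ∎

In the rest of this section the argument of $\Phi_t$ is a pair $(x,z)$, consisting of a parameter and a decision.

### 4.1 Stochastic constraint systems

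Let $\mathcal O$ be closed, and let $\mathcal K$ be closed and convex. Consider the constraint system of [14] with a canonical perturbation $v$:
$$
\mathcal F^\nu(x,v):=\big\{z\;\big|\;\mathrm E^\nu(x,z)\cap(\mathcal K+v)\ne\emptyset,\ (x,z)\in\mathcal O\big\}.
$$

**Theorem 4.2.** *Let $\Delta_j:=\Delta(\mu,\nu_j)\to0$ and $\bar\omega\in\operatorname{gph}\mathcal F^\mu$.*

**(i)** *Every sequence $\omega_j\in\operatorname{gph}\mathcal F^{\nu_j}$ converging to $\bar\omega$ satisfies*
$$
\limsup_{j\to\infty}\operatorname{lip}\mathcal F^{\nu_j}(\omega_j)\le\operatorname{lip}\mathcal F^\mu(\bar\omega).
$$

**(ii)** *There is such a sequence with $\operatorname{lip}\mathcal F^{\nu_j}(\omega_j)\to\operatorname{lip}\mathcal F^\mu(\bar\omega)$.*

*Both assertions also hold with $\operatorname{reg}$ in place of $\operatorname{lip}$.*

*Proof.* Up to the order of coordinates, $\operatorname{gph}\mathcal F^\nu$ is the graph of $(\mathrm E^\nu-\mathcal K)_{\mathcal O}$. The sets $\mathrm E^{\nu_j}(x,z)\subset\mathrm E^\mu(x,z)+\Delta_j\mathbb B$ are uniformly bounded. We may therefore intersect $\mathcal K$ with a large ball without changing any of these graphs in a fixed neighborhood of $\bar\omega$. Then $\mathrm E^{\nu_j}-\mathcal K$ and $\mathrm E^\mu-\mathcal K$ belong to $\mathcal L$, and Corollary 3.4 applies to them with $\alpha=\beta=\Delta_j$.

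Consequently, for large $j$, take a normal of length at most one to either graph at a point near $\bar\omega$. It lies within $\Delta_j$ of a normal to the other graph, taken at a point at distance at most $\Delta_j$.

The quotient in (2.1) is a continuous function with values in $[0,\infty]$ on the nonzero vectors. For (i), we may assume that $\operatorname{lip}\mathcal F^{\nu_j}(\omega_j)>0$ and transfer maximizing unit normals at $\omega_j$ to $\operatorname{gph}\mathcal F^\mu$. Their cluster points are unit normals at $\bar\omega$, which gives the inequality.

For (ii), transfer a maximizing unit normal at $\bar\omega$, or the zero normal if there is none, to $\operatorname{gph}\mathcal F^{\nu_j}$, and use (i). Inverting the quotient gives the assertions for $\operatorname{reg}$. ∎

Thus $\mathcal F^\mu$ is Lipschitz-like around $\bar\omega$ *if and only if* the exact Lipschitzian bounds of $\mathcal F^{\nu_j}$ are uniformly bounded near $\bar\omega$ for large $j$. The same is true for metric regularity.

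By (2.5), this applies to $\nu_j=\mu|_{T\setminus A_j}$ whenever $\mu(A_j)\to0$. Hence the well-posedness of these constraint systems never rests on scenarios of arbitrarily small probability.

### 4.2 Stochastic variational systems

Next let $G$ be any closed-graph multifunction, and consider
$$
S^\nu(x):=\{z\mid0\in\mathrm E^\nu(x,z)+G(x,z)\}.
$$
The condition below uses the coderivative of $\mathrm E^\mu$ itself, rather than its Leibniz upper estimate.

**Theorem 4.3.** *Let $(\bar x,\bar z)\in\operatorname{gph}S^\mu$. Suppose that for every $\bar y\in\mathrm E^\mu(\bar x,\bar z)\cap(-G(\bar x,\bar z))$,*
$$
(x^*,0)\in D^*\mathrm E^\mu(\bar x,\bar z,\bar y)(p)+D^*G(\bar x,\bar z,-\bar y)(p)\ \Longrightarrow\ x^*=0,\ p=0.\tag{4.1}
$$
*Then there are $\varepsilon,c>0$ such that $\operatorname{lip}S^\nu(x,z)\le c$ whenever $\Delta(\mu,\nu)\le\varepsilon$ and $(x,z)\in\operatorname{gph}S^\nu\cap\mathbb B_\varepsilon(\bar x,\bar z)$.*

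*Proof.* We first find $\varepsilon,c>0$ such that, for all these $\nu,x,z$ and all $y\in\mathrm E^\nu(x,z)\cap(-G(x,z))$,
$$
(x^*,z^*)\in D^*\mathrm E^\nu(x,z,y)(p)+D^*G(x,z,-y)(p)\ \Longrightarrow\ \|(x^*,p)\|\le c\|z^*\|.\tag{4.2}
$$
If there were no such constants, the inclusion in (4.2) would hold along sequences with $\Delta(\mu,\nu_j)\to0$, $(x_j,z_j)\to(\bar x,\bar z)$, $\|(x_j^*,p_j)\|=1$, and $z_j^*\to0$. Let $e_j$ be the summand belonging to $D^*\mathrm E^{\nu_j}$. By Theorem 4.1, the distance from $(e_j,y_j)$ to $\Gamma\mathrm E^\mu((x_j,z_j),p_j)$ tends to zero. These sets are uniformly bounded, since $\mathrm E^\mu$ is bounded and Lipschitzian. Passing to convergent subsequences contradicts (4.1).

Now $\operatorname{gph}S^\nu$ is the projection of $\operatorname{gph}\mathrm E^\nu\cap\operatorname{gph}(-G)$, a closed set whose $y$-components are bounded. Implication (4.2) and the equality $D^*\mathrm E^\nu(x,z,y)(0)=\{0\}$ verify the qualification condition of the intersection rule. By that rule and the image rule [18, Theorems 6.42 and 6.43], every normal $(x^*,z^*)$ to $\operatorname{gph}S^\nu$ at $(x,z)$ satisfies the inclusion in (4.2) for some $y$ and $p$. Hence $\|x^*\|\le c\|z^*\|$, and (2.1) completes the proof. ∎

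We close the section with two examples that delimit these results.

**Example 4.4 (convexity is needed on atoms).** Let $T=\{1,2\}$. For $x\in\mathbb R$ near zero, put
$$
\Phi_1(x):=\{y\in\mathbb R\mid1\le|y|\le2+x\},\qquad\Phi_2(x):=[-1,1].
$$
With weights $\mu=(1,1)$ we get $\mathrm E^\mu(x)=[-3-x,3+x]$, so $\Gamma\mathrm E^\mu(0,1)=\{(-1,-3)\}$. With weights $\nu=(1,1-\varepsilon)$, the gap $(-\varepsilon,\varepsilon)$ opens in the values, and $(0,\varepsilon)\in\Gamma\mathrm E^\nu(0,1)$. The conclusion of Theorem 4.1 fails.

**Example 4.5 (well-posedness alone does not suffice for discontinuous $G$).** Let $T=[0,1]$ with Lebesgue measure, and let $\Phi_t\equiv[-1,1]\times\{0\}$. For $x\in\mathbb R^2$ and $z\in\mathbb R$, put $G(x,z):=G_0(z)-x$, where
$$
G_0(z):=\begin{cases}[1-z,2+z]\times[-z,1+z],&z>0,\\ [-2,2]\times[0,1],&z=0,\\ [-2+z,-1-z]\times[z,1-z],&z<0.\end{cases}
$$
The mapping $G_0$ has closed graph and compact convex values. For $x$ near zero,
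$$
S^\mu(x)=\big\{z\;\big|\;z\ge\max\{0,-x_1,-x_2\}\ \text{ or }\ z\le\min\{0,-x_1,x_2\}\big\},
$$
so $S^\mu$ is Lipschitzian there.

Let $\nu$ be obtained by discarding any set of probability $\varepsilon\in(0,1)$. Then $0\in S^\nu(0)$, whereas $S^\nu(0,-s)$ misses $(-\varepsilon,\varepsilon)$ for all $s>0$. Thus $S^\nu$ is not Lipschitz-like around the origin. Condition (4.1) therefore cannot be replaced by the Lipschitz-like property of $S^\mu$.

## 5 Applications to sample average approximation

For a probability measure $\nu$, let $\nu_k$ be the empirical measure of $k$ independent draws from $\nu$. Empirical measures generally do not converge in total variation, so a further argument is needed. We treat general integrands first and definable ones afterwards.

### 5.1 A strong law of large numbers for coderivatives

Collect all the coderivatives over a point $x$ in the set
$$
\mathcal G^\nu(x):=\{(p,x^*,y)\mid(x^*,y)\in\Gamma\mathrm E^\nu_\Omega(x,p)\}.
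$$
By [18, Theorem 14.26], $\operatorname{gph}\mathcal G^{\nu_k}$ is a closed-valued measurable multifunction of the sample. Hence the events considered below are measurable.

**Lemma 5.1.** *Suppose that $\ell+\kappa\le M$, and let $R>0$ and $\varepsilon\in(0,1)$. There are $c_1,c_2>0$, depending only on $n,m,M,R,\varepsilon$, such that*
$$
\mathbb P\big\{\operatorname{dist}(\zeta;\mathcal G^{\nu_k}(\bar x))>\varepsilon\big\}\le c_1e^{-c_2k}
$$
*for all $k$, all probability measures $\nu$, all $\bar x\in\Omega$, and all $\zeta\in\mathcal G^\nu(\bar x)$ with $\|\zeta\|<R$.*

*Proof.* We may assume that $M,R\ge1$. Put $K:=MR$ and $\sigma:=\varepsilon/(16K)$, and take $\eta\in(0,\sigma)$. Choose a proximal quadruple $(\hat x,\hat p,\hat x^*,\hat y)$ of $\mathrm E^\nu_\Omega$, with constant $c$, within $\eta$ of $(\bar x,\zeta)$ and with $\|(\hat p,\hat x^*,\hat y)\|<R$. Let $\lambda\le1$, $W$, and $\pi$ be as in Lemma 2.1(ii). Fix $r\in(0,\eta)$ with
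$$
cr\le\sigma,\qquad\|\hat p\|+Mr/\lambda\le R,\qquad4Kr\le\lambda\sigma^2.
$$
Consider any $M$-Lipschitzian member of $\mathcal L$ and any $v$ for which the maximizer in (2.3) equals $\hat p$ at $\hat x$. On $\mathbb B_r(\hat x)$ this maximizer has norm at most $R$, and the envelope is $K$-Lipschitzian. As in (3.3), the maximizer stays within $\sigma$ of $\hat p$.

*Step 1: finitely many test functions.* Write $\hat y=\int_Ty(t)\,d\nu$ with a measurable selection $y(t)\in\Phi_t(\hat x)$. Since $\hat y$ minimizes $\langle\hat p,\cdot\rangle$ over $\mathrm E^\nu(\hat x)$, we have $\langle\hat p,y(t)\rangle=h_t(\hat x,\hat p)$ a.e. For $x$ in $\Sigma:=\{x\in\Omega\mid\|x-\hat x\|=r\}$, define
$$
q_x(t):=h_t(x,\pi(x))-\langle\pi(x),y(t)\rangle.
$$
Then $q_x\le Kr$ a.e., and Lemma 2.1(ii) gives
$$
\int_Tq_x\,d\nu-\frac\lambda2\|\pi(x)-\hat p\|^2=W(x)-W(\hat x)\ge\langle\hat x^*,x-\hat x\rangle-\sigma r.\tag{5.1}
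$$
In particular, the nonnegative function $Kr-q_x$ has mean at most $3Kr$.

Choose a $\sigma r$-net $Z\subset\Sigma$ with at most $I:=(1+2/\sigma)^n$ points, and set
$$
A:=\{t\mid Kr-q_x(t)\le3KIr/\sigma\ \text{ for all }x\in Z\}.
$$
Markov's inequality gives $\nu(T\setminus A)\le\sigma$. It follows that $\int_Aq_x\,d\nu\ge\int_Tq_x\,d\nu-K\sigma r$.

*Step 2: sampling.* The functions $\mathbf 1_A$, $y$, and $\mathbf 1_Aq_x/r$ for $x\in Z$ are essentially bounded in terms of $n,M,R,\varepsilon$. By Hoeffding's inequality, with probability at least $1-c_1e^{-c_2k}$ we have
$$
\nu_k(T\setminus A)\le2\sigma,\qquad\Big\|\int_Ty\,d\nu_k-\hat y\Big\|\le\sigma,\qquad\int_Aq_x\,d\nu_k\ge\int_Tq_x\,d\nu-2K\sigma r\quad(x\in Z).
$$
Fix such a sample that avoids the null sets above. Put $\nu':=\nu_k|_A$ and $y':=\int_Ty\,d\nu'$. Then $\|y'-\hat y\|\le3K\sigma$, and $y'$ minimizes $\langle\hat p,\cdot\rangle$ over $\mathrm E^{\nu'}(\hat x)$.

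Let $W'$ be the envelope of $\mathrm E^{\nu'}$ with $v:=y'-\lambda\hat p$. Its maximizer at $\hat x$ is $\hat p$. Testing (2.3) with $p=\pi(x)$ and using (5.1), we obtain for $x\in Z$ that
$$
W'(x)-W'(\hat x)\ge\int_Aq_x\,d\nu_k-\frac\lambda2\|\pi(x)-\hat p\|^2\ge\langle\hat x^*,x-\hat x\rangle-3K\sigma r.
$$
Since $W'$ is $K$-Lipschitzian, the resulting lower bound holds on all of $\Sigma$ with $5K\sigma r$ in place of $3K\sigma r$. Lemmas 2.2 and 2.1(i) now give $x'\in\mathbb B_r(\hat x)$ and $(p,u^*,w)\in\mathcal G^{\nu'}(x')$ with
$$
\|p\|\le R,\qquad\|p-\hat p\|\le\sigma,\qquad\|u^*-\hat x^*\|\le6K\sigma,\qquad\|w-\hat y\|\le4K\sigma.
$$

*Step 3: restoring the discarded scenarios.* Theorem 4.1 transfers $(p,u^*,w)$ from $\nu'$ to $\nu_k$, changing each of $u^*$ and $w$ by at most $2K\sigma$. The total distance from $\zeta$ is then at most $16K\sigma=\varepsilon$. Thus $\operatorname{gph}\mathcal G^{\nu_k}$ meets $\mathbb B_{2\eta}(\bar x)\times\mathbb B_\varepsilon(\zeta)$ with probability at least $1-c_1e^{-c_2k}$. The graph is closed, so these events decrease to $\{\operatorname{dist}(\zeta;\mathcal G^{\nu_k}(\bar x))\le\varepsilon\}$ as $\eta\downarrow0$. ∎

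The constants in Lemma 5.1 do not depend on $\nu$. This allows us to apply the lemma to the empirical measures themselves. Limits of sets are understood in the Painlevé–Kuratowski sense.

**Theorem 5.2.** *Let $\mu\in\mathcal M$ be a probability measure, let $\mu_k$ be the empirical measures of an i.i.d. sequence with law $\mu$, and let $\bar x\in\Omega$. There is a nonrandom closed set $\mathcal G^\infty(\bar x)\supset\mathcal G^\mu(\bar x)$ such that, almost surely,*
$$
\operatorname*{Lim}_{k\to\infty}\mathcal G^{\mu_k}(\bar x)=\operatorname*{Lim\,sup}_{k\to\infty,\ x\to\bar x}\mathcal G^{\mu_k}(x)=\mathcal G^\infty(\bar x).
$$

*Proof.* For a fixed $\zeta$, put
$$
d_-(\zeta):=\liminf_{k\to\infty,\ x\to\bar x}\operatorname{dist}(\zeta;\mathcal G^{\mu_k}(x)),\qquad d_+(\zeta):=\limsup_{k\to\infty}\operatorname{dist}(\zeta;\mathcal G^{\mu_k}(\bar x)).
$$
It suffices to show that both quantities are almost surely equal to a constant $d_0(\zeta)\le\operatorname{dist}(\zeta;\mathcal G^\mu(\bar x))$. Indeed, $d_\pm$ are $1$-Lipschitzian, so a countable dense set of points $\zeta$ then gives these relations for all $\zeta$ simultaneously. The zero set of $d_0$ is the required $\mathcal G^\infty(\bar x)$.

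*Bounded integrands.* Suppose that $\ell+\kappa\le M$. For integers $i,j\ge1$ and rational $\varrho>0$, let $B_{i,j,\varrho}\subset T^i$ consist of the tuples whose empirical measure $\nu$ satisfies
$$
\operatorname{gph}\mathcal G^\nu\cap\big(\mathbb B_{1/j}(\bar x)\times\mathbb B_\varrho(\zeta)\big)=\emptyset.
$$
The number $\mu_k^{\otimes i}(B_{i,j,\varrho})$ differs by $O(1/k)$ from a $U$-statistic with a bounded kernel. By the strong law for $U$-statistics [19, Section 5.4], there is an event $\Xi$ of probability one on which
$$
\mu_k^{\otimes i}(B_{i,j,\varrho})\to\mu^{\otimes i}(B_{i,j,\varrho})\quad\text{for all }i,j,\varrho.
$$

Take a sample path in $\Xi$, a rational $\varrho$, and $\varepsilon\in(0,1)$ such that $d_-(\zeta)<\varrho-\varepsilon$ on this path. For each $j$, infinitely many $k$ admit $x\in\mathbb B_{1/j}(\bar x)$ and $\zeta'\in\mathcal G^{\mu_k}(x)$ with $\|\zeta'-\zeta\|\le\varrho-\varepsilon$. For these $k$, Lemma 5.1 with $\nu=\mu_k$ and $R=\|\zeta\|+\varrho$ gives $\mu_k^{\otimes i}(B_{i,j,\varrho})\le c_1e^{-c_2i}$. Letting $k\to\infty$ and then $j\to\infty$, we get
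$$
\mathbb P\{\operatorname{dist}(\zeta;\mathcal G^{\mu_i}(\bar x))>\varrho\}\le c_1e^{-c_2i}\quad\text{for all }i.
$$
This statement no longer refers to the chosen path. The Borel–Cantelli lemma yields $d_+(\zeta)\le\varrho$ almost surely.

Define $d_0(\zeta)$ as the infimum of $d_-(\zeta)$ over $\Xi$. Then $d_+\le d_0\le d_-\le d_+$ at $\zeta$ almost surely. Lemma 5.1 with $\nu=\mu$ and the Borel–Cantelli lemma also give $d_0(\zeta)\le\operatorname{dist}(\zeta;\mathcal G^\mu(\bar x))$.

*General integrands.* For an integer $M$, replace $\Phi_t$ by $\{0\}$ wherever $\ell+\kappa>M$. Let $d_0^M(\zeta)$ be the constant obtained for this integrand. It is at most $\|\zeta\|+\int_T\kappa\,d\mu$.

For $x\in\Omega$, let $D$ and $D^M$ be the distances from $\zeta$ to $\mathcal G^\nu(x)$ for the original and the truncated integrand. Theorem 4.1 gives
$$
|D-D^M|\le\big(1+\|\zeta\|+\min\{D,D^M\}\big)\int_{\{\ell+\kappa>M\}}(\ell+\kappa)\,d\nu.
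$$
For $\nu=\mu_k$, the integral converges almost surely to its value for $\mu$, which tends to zero as $M\to\infty$. Hence, almost surely,
$$
d_+(\zeta)\le\liminf_{M\to\infty}d_0^M(\zeta)\le\limsup_{M\to\infty}d_0^M(\zeta)\le d_-(\zeta).
$$
The same estimate with $\nu=\mu$ bounds the common value by $\operatorname{dist}(\zeta;\mathcal G^\mu(\bar x))$. ∎

In particular, limiting subdifferentials of sample averages of integrably Lipschitzian functions always converge almost surely at a given point. By (2.2) and positive homogeneity, the numbers $\inf_y\operatorname{cov}\mathrm E^{\mu_k}_\Omega(\bar x,y)$ converge almost surely to a constant not exceeding $\inf_y\operatorname{cov}\mathrm E^\mu_\Omega(\bar x,y)$. In this sense, large samples never overstate metric regularity.

The inclusion $\mathcal G^\infty(\bar x)\supset\mathcal G^\mu(\bar x)$ can be strict already for real-valued integrands, by [21, Corollary 4].

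### 5.2 Uniform convergence for definable integrands

For definable data, Theorem 4.1 extends the uniform law of [22] from subdifferentials of functions to coderivatives of multifunctions. We write $\operatorname{haus}$ for the Hausdorff distance.

**Corollary 5.3.** *Let $T\subset\mathbb R^s$ carry its Borel $\sigma$-algebra, and let $\operatorname{gph}\Phi$ be definable in an o-minimal expansion of the real field, for instance semialgebraic. For every probability measure $\mu\in\mathcal M$,*
$$
\sup_{x\in\Omega,\ \|p\|\le1}\operatorname{haus}\big(\Gamma\mathrm E^{\mu_k}_\Omega(x,p),\Gamma\mathrm E^\mu_\Omega(x,p)\big)\le\sqrt2\,\Delta(\mu,\mu_k)\to0\quad\text{almost surely}.
$$
*If $\ell+\kappa$ is square integrable, then $\mathbb E\,\Delta(\mu,\mu_k)=O(k^{-1/2})$. In particular, Theorems 4.2 and 4.3 apply almost surely to the sampled systems.*

*Proof.* The inequality follows from Theorem 4.1. The convergence of $\Delta(\mu,\mu_k)$ is the Lipschitzian strong law [22, Theorems 3.6 and 3.8] for the functions $h_t$, and we recall its argument.

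The difference quotients of $h_t$ between rational points of $\mathbb R^n\times\mathbb B$, regarded as functions of $t$, form a countable subfamily of a definable family. They are thus a VC-subgraph class [6, Chapter 5], with envelope $\ell+\kappa$. The number $\Delta(\mu,\mu_k)$ is the uniform deviation of the empirical means over this class. For such a class, this deviation tends to zero almost surely if the envelope is integrable. It has expectation $O(k^{-1/2})$ if the envelope is square integrable; see [23, Theorems 2.4.3, 2.6.7, and 2.14.1]. ∎
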